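# Short Proofs for a Two-Stage Stochastic Facility Location Problem with Endogenous Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abtahi, Rahimian, and Khademi (2026) study a planner who opens facilities and pays to reduce the variance of demand. Their main theorems describe how the optimal learning effort and cost respond to the sampling cost and the initial uncertainty. Four further theorems give convergence and consistency for their algorithms. We give short, elementary proofs of all six by viewing the cost as a function of the standard deviation of demand. The comparative statics follow because the marginal value of learning is a product of two positive factors that move together. The algorithmic results follow by taking limits in optimality inequalities, without Kurdyka–Łojasiewicz theory or a law of large numbers for subgradients. Two conditions used tacitly in the original proofs are stated explicitly, and examples show that neither can be omitted.

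**Key words:** Facility location, Demand learning, Comparative statics, Hidden convexity, Proximal coordinate descent

## 1. Introduction

Facilities are usually located before demand is known, and better knowledge of demand can often be bought. Abtahi, Rahimian, and Khademi (2026), henceforth ARK, combine these two decisions in a two-stage stochastic program. Their main theorems (Theorems 1 and 2) state that the optimal effort falls with the sampling cost and rises with the initial uncertainty, while the optimal cost rises with both. Their longest proofs concern a proximal block coordinate method and two approximations of it (Theorems 3–6).

The aim of this paper is to prove all six results more simply. We keep ARK's theorem numbers and rely on none of their lemmas.

### 1.1. Contributions

First, we derive the comparative statics from one observation: the slope of the expected recourse cost in the standard deviation is positive and nondecreasing. This replaces the second-derivative formulas, threshold analysis, and growth estimates in ARK's Proposition 3, Lemmas 1–3, and Corollary 1.

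Second, we prove convergence of the algorithm from one telescoping inequality. This replaces an argument through tame functions, the Kurdyka–Łojasiewicz inequality, and an induction on the length of the trajectory.

Third, we observe that the sampled objective, which can be nonconvex in the effort, is convex in the standard deviation. Its stationary points are therefore minimizers. One short argument then proves both consistency theorems, without subdifferential consistency or quadratic growth.

Two of ARK's statements need a condition that their proofs use but their hypotheses omit. The derivative form of Theorem 1 needs a smooth learning curve with positive second derivative. Theorem 3 needs proximal weights that do not grow too fast. Remarks 1 and 2 show that the statements are false if these conditions are dropped.

### 1.2. Organization

Section 2 credits earlier work, and Section 3 sets up the model. Section 4 states and proves the main theorems. Section 5 states the algorithmic results, and Section 6 concludes. The Electronic Companion (EC), included below, contains the remaining proofs.

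**Notation.** We write $a_+=\max\{a,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The function $i_{\mathcal N}$ is $0$ on $\mathcal N$ and $+\infty$ elsewhere, and $\partial$ is the limiting subdifferential (Section EC.2.1). Subscripts $n$, $\sigma$, and $\theta$ denote partial derivatives.

## 2. Related Work

We draw on two bodies of work, one on costly demand information and one on convergence and approximation in optimization.

### 2.1. Demand Learning and Comparative Statics

ARK's model builds on the sensors of Artstein and Wets (1993) and the recourse problem of Basciftci et al. (2021). M. G. Güler (2019) studies a related newsvendor who pays to reduce demand variability. We know of no proofs of ARK's theorems other than their own, from which we take the first-order condition and the representation of $\Psi$ as an expectation.

Deducing monotone decisions from monotone marginal returns is the method of Topkis (1978) and, for strict conclusions, Edlin and Shannon (1998). Differentiating a value function without differentiating the optimizer is also standard; see Milgrom and Segal (2002).

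### 2.2. Proximal Methods and Hidden Convexity

ARK's convergence proof adapts Attouch et al. (2013). They also note that the method without a proximal term is covered by classical coordinate descent theory. We use instead the standard estimate for the convex proximal point method (Brézis and Lions 1978, O. Güler 1991).

Stationary points are known to be global minimizers when a regular change of variables makes the objective convex; see Fatkhullin et al. (2024, Proposition 1). Passing from uniform convergence to convergence of minimizers is a textbook argument (Shapiro et al. 2009, Section 5.1). Our contribution is to show that these elementary ideas suffice for ARK's model, and we prove each in the form needed.

## 3. Problem Statement and Formulation

### 3.1. Two-Stage Stochastic Facility Location with Demand Learning

Let $\mathcal I$ and $\mathcal J$ be finite sets of sites and customers. The planner chooses locations $x\in\mathcal X:=\{x\in\{0,1\}^{\mathcal I}:\sum_i x_i\le p\}$ and efforts $n\in\mathcal N:=[0,b]^{\mathcal J}$. Opening site $i$ costs $u_i$, and a unit of effort on customer $j$ costs $d_j\ge0$. The demands $\xi_j$ are independent and normal, with means $\mu_j$ and standard deviations $h_j(n_j;\sigma_j)$. The following assumption of ARK holds throughout.

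**Assumption 1 (Learning Curve).** Each $h=h_j$ is positive, decreasing, strictly convex, and continuously differentiable in $n\in[0,\infty)$. Moreover, $h_\sigma>0$ and $h_{n\sigma}:=(h_n)_\sigma<0$.

Since $h_n$ is nonpositive and strictly increasing on $[0,\infty)$, it is negative everywhere.

Given capacities $D_{ij}\ge0$, supply costs $c_{ij}>0$, and penalties $c_{0j}>\max_i c_{ij}$, serving customer $j$ costs

$$
R_j(x,\xi_j)=\min\Big\{\sum_i c_{ij}y_i+c_{0j}w:\ \sum_i y_i+w=\xi_j,\ \ 0\le y_i\le D_{ij}x_i,\ \ w\ge0\Big\}.
$$

For $\xi_j<0$ this program is infeasible. As in ARK's closed form, we then set $R_j=\xi_j\min_i c_{ij}$. The problem is to minimize

$$
F(x,n):=u^\top x+d^\top n+\sum_j\mathbb E[R_j(x,\xi_j)]
$$

over $\mathcal X\times\mathcal N$. Following ARK, $(x,n)$ is a *local minimizer* if $x$ minimizes $F(\cdot,n)$ on $\mathcal X$ and $n$ locally minimizes $F(x,\cdot)$ on $\mathcal N$. Because $\mathcal X$ is finite, such a point is also a local minimizer in the usual sense.

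### 3.2. Closed-Form Expression of the Objective Function

For a standard normal variable $\zeta$, let

$$
\Psi(z):=\mathbb E[(z+\zeta)_+]=\int_{-z}^\infty(z+t)\phi(t)\,dt=z\Phi(z)+\phi(z).
$$

**Proposition 1.** *There are a constant $e$, a vector $r$, affine functions $g_{ij}$, and weights $q_{ij}\ge0$ with $\sum_i q_{ij}>0$, all independent of $d$ and $\sigma$, such that*

$$
F(x,n)=e+r^\top x+d^\top n+\sum_{i,j}q_{ij}\,s_j\,\Psi\Big(\frac{g_{ij}(x)}{s_j}\Big),\qquad s_j=h_j(n_j;\sigma_j).\tag{1}
$$

This formula is ARK's. Section EC.1 derives it without duality.

### 3.3. Structural Properties of the Objective Function

Fix $x$ and $j$, and drop both from the notation. The terms of (1) that involve this customer's effort are

$$
\varphi(n):=dn+L\big(h(n;\sigma)\big),\qquad L(s):=\sum_i q_i\,s\,\Psi(g_i/s).
$$

Since $\Psi'=\Phi$, we have $\Psi(z)-z\Psi'(z)=\phi(z)$. Hence

$$
A(s):=L'(s)=\sum_i q_i\,\phi(g_i/s),\qquad \varphi_n=d-m,\qquad m(n;\sigma):=(-h_n)\cdot A(h).\tag{2}
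$$

We call $m$ the *marginal value of learning*.

**Proposition 2.** *The function $A$ is positive and nondecreasing on $(0,\infty)$. The marginal value $m$ is strictly decreasing in $n$ and strictly increasing in $\sigma$. In particular, $F(x,\cdot)$ is strictly convex.*

*Proof.* Increasing $s$ moves each $g_i/s$ toward $0$, which cannot decrease $\phi(g_i/s)>0$. This proves the first claim. Thus both factors of $m$ are positive. Raising $n$ lowers $-h_n$ and $h$, so it strictly lowers $m$. Raising $\sigma$ raises $-h_n$ and $h$, so it strictly raises $m$. Finally, $F(x,\cdot)$ is separable, and each $\varphi_n=d-m$ is strictly increasing in $n$. ∎

## 4. Comparative Statics Analysis

Fix a customer $j$. Let one parameter $\theta\in\{d_j,\sigma_j\}$ vary, and write $\varphi(n;\theta)$ to show the dependence.

**Assumption 2 (Local Regularity).** For each $\theta$ in an open interval $\mathcal T$, the function $F$ has a local minimizer $(x,n^*(\theta))$ with $0<n_j^*(\theta)<b$, where $x$ does not depend on $\theta$.

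The local optimal value is $V_j^*(\theta):=\varphi(n_j^*(\theta);\theta)$.

ARK use $h_{nn}>0$ in their Proposition 3, and they define the derivatives of $n_j^*$ by the implicit function theorem. That is, they read Assumption 1 as including the following condition:

$$
h\text{ and }h_n\text{ are continuously differentiable in }(n,\sigma),\text{ and }h_{nn}>0.\tag{C}
$$

Their learning curve $h=\sigma/\sqrt{1+\omega n}$ satisfies (C). We use (C) only to differentiate $n_j^*$.

### 4.1. Main Theorems

**Theorem 1 (Sensitivity of Local Minimizer).** *Under Assumption 2, $n_j^*$ is strictly decreasing on $\mathcal T$ if $\theta=d_j$, and strictly increasing on $\mathcal T$ if $\theta=\sigma_j$. Under (C) it is differentiable, and*

$$
\text{(i)}\ \ \frac{\partial n_j^*}{\partial d_j}<0,\qquad\text{(ii)}\ \ \frac{\partial n_j^*}{\partial\sigma_j}>0.
$$

**Theorem 2 (Sensitivity of Local Optimal Objective Value).** *Under Assumption 2, for either choice of $\theta$, the function $V_j^*$ is differentiable on $\mathcal T$ and $\partial V_j^*/\partial\theta>0$.*

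**Remark 1.** Inequalities (i) and (ii) can fail without (C). Take one site and one customer, with $p=1$, $u=0$, $D=\mu>0$, $c_0-c_1=\sqrt{2\pi}$, and $b=2$. Opening the site is strictly better than not opening it for every $n$. It gives $g=0$ and $A\equiv1$ (Section EC.1). For $a\in\{3,1/3\}$, with real cube roots, the curve

$$
h(n;\sigma)=\sigma\int_n^\infty\exp\big(-(t-1)^a\big)\,dt
$$

satisfies Assumption 1. Solving $m=d$ gives $n^*=1+(\log(\sigma/d))^{1/a}$ for $d$ near $\sigma$, so Assumption 2 holds. At $d=\sigma$, the map $n^*$ is not differentiable if $a=3$, and both derivatives vanish if $a=1/3$.

### 4.2. Proofs

*Proof of Theorem 1.* Because $n^*$ is interior, (2) gives

$$
m(n^*;\sigma)=d.
$$

By Proposition 2, the left side is strictly decreasing in $n$ and strictly increasing in $\sigma$. Its unique solution therefore falls when $d$ rises, and rises when $\sigma$ rises.

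Under (C), $m$ is continuously differentiable. Since $A>0$ and $A'\ge0$, we have

$$
m_n\le-h_{nn}A(h)<0,\qquad m_\sigma\ge-h_{n\sigma}A(h)>0.
$$

The implicit function theorem gives $\partial n^*/\partial d=1/m_n<0$ and $\partial n^*/\partial\sigma=-m_\sigma/m_n>0$. ∎

*Proof of Theorem 2.* Fix $\theta\in\mathcal T$, put $n=n^*(\theta)$, and let $t\to\theta$. For small $\varepsilon>0$, the inequalities $\varphi_n(n-\varepsilon;t)<0<\varphi_n(n+\varepsilon;t)$ hold at $t=\theta$, and hence for $t$ nearby. Thus $n^*(t)\to n$. By convexity,

$$
0\le\varphi(n;t)-V^*(t)\le\varphi_n(n;t)\,\big(n-n^*(t)\big).
$$

The function $\varphi_n(n;\cdot)$ is differentiable and vanishes at $\theta$, so the right side is $o(|t-\theta|)$. Therefore $\partial V^*/\partial\theta$ exists and equals $\varphi_\theta(n;\theta)$. This is $n>0$ if $\theta=d$, and $h_\sigma A(h)>0$ if $\theta=\sigma$. ∎

## 5. Solution Algorithms

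From now on $\sigma$ is fixed and omitted. ARK's algorithm uses two continuous functions $P$ and $Q$, each equal to $F$ or to an approximation of it. Given $n^0\in\mathcal N$ and weights $\lambda_k>0$, it iterates

$$
x^{k+1}\in\operatorname*{argmin}_{x\in\mathcal X}P(x,n^k),\qquad
n^{k+1}\in\operatorname*{argmin}_{n\in\mathcal N}\Big\{Q(x^{k+1},n)+\frac{\lambda_k}{2}\|n-n^k\|^2\Big\},\tag{3}
$$

with a fixed rule for breaking ties in $x$.

**Assumption 3 (Local Stability).** If $\{n^k\}$ converges, then $\{x^k\}$ is eventually equal to some $x^*\in\mathcal X$.

**Theorem 3 (Convergence to a Local Minimizer).** *Let $P=Q=F$ and $\sum_k1/\lambda_k=\infty$. If $n^k\to n^*$ and Assumption 3 holds, then the limit $(x^*,n^*)$ is a local minimizer of $F$.*

**Remark 2.** ARK state only $\lambda_k>0$. However, their proof infers $\lambda_k\|n^k-n^{k-1}\|\to0$ from the convergence of $\{n^k\}$, which treats the weights as bounded. Our condition covers all bounded weights, and some such condition is needed.

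To see this, take the instance of Remark 1, where $x^k\equiv1$. Let $\Lambda$ be a Lipschitz constant of $F(1,\cdot)$. Comparing $n^{k+1}$ with $n^k$ in (3) gives $|n^{k+1}-n^k|\le2\Lambda/\lambda_k$. With $\lambda_k=2^k\lambda$, the iterates converge to a point within $4\Lambda/\lambda$ of $n^0$. If $n^0$ is not optimal and $\lambda$ is large, this point is not the unique local minimizer of $F(1,\cdot)$.

Both approximations below replace $\Psi$ in (1) by a piecewise-linear function. Define the set of block stationary points

$$
\mathcal S(P,Q):=\Big\{(x,n)\in\mathcal X\times\mathcal N:\ x\in\operatorname*{argmin}_{z\in\mathcal X}P(z,n),\ \ 0\in\partial\big(Q(x,\cdot)+i_{\mathcal N}\big)(n)\Big\},
$$

and let $\mathcal S:=\mathcal S(F,F)$.

### 5.1. Algorithm for the Sample Average Approximation

Let $\zeta^1,\zeta^2,\dots$ be independent standard normal variables. Define $F_M$ by replacing $\Psi$ in (1) with $\Psi_M(z):=\frac1M\sum_{t=1}^M(z+\zeta^t)_+$.

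**Theorem 4.** *Let $P=Q=F_M$, and suppose that $n^k\to n^*$ and Assumption 3 holds. Suppose also that, for some $c>0$,*

$$
F_M(x^*,n)\ge F_M(x^*,n^*)+\tfrac c2\|n-n^*\|^2\quad\text{for all }n\in\mathcal N\text{ near }n^*.
$$

*Then $(x^*,n^*)$ is a local minimizer of $F_M$, for every realization of the sample. If $\{\lambda_k\}$ is bounded, the growth condition can be omitted.*

**Theorem 5 (Consistency of the Sample Average Approximation).** *Let $\mathcal S_M:=\mathcal S(F_M,F_M)$. With probability 1, the following hold.*

*(a) Every sequence $(x_M,n_M)\in\mathcal S_M$ has a subsequence converging to a point of $\mathcal S$, and $\sup_{(x,n)\in\mathcal S_M}\operatorname{dist}((x,n),\mathcal S)\to0$.*

*(b) If $x^*$ is the only minimizer of $F(\cdot,n^*)$ for each $(x^*,n^*)\in\mathcal S$, then the Hausdorff distance between $\mathcal S_M$ and $\mathcal S$ tends to $0$.*

*(c) The sets $\mathcal S$ and $\mathcal S_M$ consist exactly of the local minimizers of $F$ and $F_M$, respectively.*

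ARK state (c) under an additional quadratic growth condition.

### 5.2. Algorithm for the Piecewise-Linear Approximation

Let $Z$ be a compact interval containing every ratio $g_{ij}(x)/h_j(n_j)$ with $(x,n)\in\mathcal X\times\mathcal N$. Let $\hat\Psi_M$ interpolate $\Psi$ linearly on a grid that covers $Z$ and has mesh $\kappa_M\to0$. Define $\hat F_M$ by replacing $\Psi$ in (1) with $\hat\Psi_M$.

**Theorem 6 (Consistency of the Piecewise-Linear Approximation).** *Conclusions (a) and (b) of Theorem 5 hold for $\mathcal S_M:=\mathcal S(\hat F_M,F)$.*

## 6. Conclusion and Future Research

All six theorems follow from the behavior of the cost as a function of the standard deviation of demand. The same viewpoint may help computation. Expression (EC.1) below is jointly convex in the locations and the standard deviations, so in these variables the model is a convex mixed-integer program. It would be useful to compare global methods for such programs with the local method (3).

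# Electronic Companion

## EC.1. Closed-Form Expression of the Objective Function

*Proof of Proposition 1.* Fix a customer and label the sites so that $c_0>c_1\ge\dots\ge c_{|\mathcal I|}$. Put $q_k=c_{k-1}-c_k\ge0$ and $C_k=\sum_{i\ge k}D_ix_i$, and note that $q_1>0$. For $\xi\ge0$, a feasible $(y,w)$ costs

$$
c_0\xi-\sum_kq_k\sum_{i\ge k}y_i.
$$

Each inner sum is at most $\min\{\xi,C_k\}$. Using the cheapest sites first attains all these bounds at once. Hence

$$
R(x,\xi)=c_0\xi-\sum_kq_k\min\{\xi,C_k\}=c_0\xi-\sum_kq_kC_k+\sum_kq_k(C_k-\xi)_+.
$$

For $\xi<0$ the right side is $c_{|\mathcal I|}\xi$, which matches our convention. Write $\xi=\mu-s\zeta$ and $g_k=C_k-\mu$. Then $\mathbb E[(C_k-\xi)_+]=s\Psi(g_k/s)$. Summing over customers gives (1). ∎

## EC.2. Convergence Proofs of the Algorithms

### EC.2.1. Preliminary Definitions

Let $G$ be continuous on $\mathcal N$. A vector $v$ is a *Fréchet subgradient* of $G+i_{\mathcal N}$ at $n\in\mathcal N$ if

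$$
G(y)\ge G(n)+v^\top(y-n)+o(\|y-n\|)\quad\text{as }y\to n\text{ in }\mathcal N.
$$

The set $\partial(G+i_{\mathcal N})(n)$ consists of all limits of Fréchet subgradients taken at points of $\mathcal N$ that tend to $n$.

### EC.2.2. Technical Lemmas

The function $F_M(x,\cdot)$ need not be convex. With one site, one customer, $M=1$, $\zeta^1<0$, and $g$ large, it equals $dn+q\zeta^1h(n)$ plus a constant, which is strictly concave. The first lemma shows that this does no harm.

**Lemma EC.1 (Stationary Points Are Minimizers).** *Let $G$ be $F(x,\cdot)$ or $F_M(x,\cdot)$. The global minimizers of $G$ on $\mathcal N$, its local minimizers, and the points $n$ with $0\in\partial(G+i_{\mathcal N})(n)$ all coincide.*

*Proof.* Global minimizers are local, and local minimizers are stationary by definition. It remains to show that stationary points are global minimizers.

Each $h_j$ is convex with $h_j'<0$, so its inverse is convex and differentiable. In the variables $s=h(n):=(h_j(n_j))_j$, which range over a box,

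$$
G(h^{-1}(s))=e+r^\top x+\sum_jd_j\,h_j^{-1}(s_j)+\sum_{i,j}q_{ij}\,\mathbb E\big[(g_{ij}(x)+s_j\zeta)_+\big].\tag{EC.1}
$$

Here $\zeta$ has the normal law for $F$ and the empirical law for $F_M$. In both cases every term is convex in $s$.

Let $v$ be a Fréchet subgradient at $n$, and let $y\in\mathcal N$. Put $y(t)=h^{-1}\big((1-t)h(n)+t\,h(y)\big)\in\mathcal N$ for $t\in[0,1]$. As $t\downarrow0$, convexity of (EC.1) and the definition of $v$ give

$$
t\,[G(y)-G(n)]\ \ge\ G(y(t))-G(n)\ \ge\ t\,v^\top y'(0)+o(t).
$$

Therefore

$$
G(y)-G(n)\ge\sum_jv_j\,\frac{h_j(y_j)-h_j(n_j)}{h_j'(n_j)}.
$$

Both sides are continuous in $(n,v)$, so this holds for every $v\in\partial(G+i_{\mathcal N})(n)$. Take $v=0$. ∎

**Lemma EC.2 (Uniform Convergence).** *On $\mathcal X\times\mathcal N$, we have $\hat F_M\to F$ uniformly, and $F_M\to F$ uniformly with probability 1.*

*Proof.* Replacing $\Psi$ in (1) by a function $\psi$ changes $F$ by at most $\sum_{i,j}q_{ij}h_j(0)\cdot\sup_Z|\psi-\Psi|$. Since $\Psi$ is 1-Lipschitz, $\sup_Z|\hat\Psi_M-\Psi|\le\kappa_M$. By the strong law of large numbers, with probability 1 we have $\Psi_M(z)\to\Psi(z)$ at every rational $z$. Each $\Psi_M$ is also 1-Lipschitz, so this convergence is uniform on the compact interval $Z$. ∎

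### EC.2.3. Convergence Proofs of Theorems 3 and 4

In both theorems, $P(x^*,n^k)\le P(z,n^k)$ for all $z\in\mathcal X$ and all large $k$. Letting $k\to\infty$ shows that $x^*$ minimizes $P(\cdot,n^*)$. It remains to show that $n^*$ locally minimizes $G:=Q(x^*,\cdot)$.

*Proof of Theorem 3.* By Proposition 2, $G$ is convex. Let $y$ minimize it on $\mathcal N$. For large $k$, convexity and the first-order condition for $n^{k+1}$ in (3) give

$$
G(n^{k+1})-G(y)\le\lambda_k(n^k-n^{k+1})^\top(n^{k+1}-y)\le\frac{\lambda_k}{2}\big(\|n^k-y\|^2-\|n^{k+1}-y\|^2\big).
$$

Dividing by $\lambda_k$ and summing shows that $\sum_k[G(n^{k+1})-G(y)]/\lambda_k<\infty$. The numerators tend to $G(n^*)-G(y)\ge0$, and $\sum_k1/\lambda_k=\infty$. Hence $G(n^*)=G(y)$. ∎

*Proof of Theorem 4.* The growth condition directly gives $G(n)\ge G(n^*)$ near $n^*$. Suppose instead that $\{\lambda_k\}$ is bounded. For large $k$, (3) shows that $\lambda_k(n^k-n^{k+1})$ is a Fréchet subgradient of $G+i_{\mathcal N}$ at $n^{k+1}$. These vectors tend to $0$, so $n^*$ is stationary. By Lemma EC.1 it minimizes $G$. ∎

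### EC.2.4. Consistency Proofs of Theorems 5 and 6

*Proof of Theorems 5 and 6.* Theorem 5(c) follows at once from Lemma EC.1.

For (a) and (b), let $(P_M,Q_M)$ be $(F_M,F_M)$ or $(\hat F_M,F)$. By Lemma EC.2, both components converge uniformly to $F$. In the sampled case we work on the probability-one event where this holds. By Lemma EC.1, $(x,n)\in\mathcal S_M$ if and only if

$$
P_M(x,n)\le P_M(z,n)\ \ \text{for all }z\in\mathcal X,\qquad Q_M(x,n)\le Q_M(x,y)\ \ \text{for all }y\in\mathcal N.\tag{EC.2}
$$

The same inequalities with $F$ describe $\mathcal S$. Thus $\mathcal S$ contains the global minimizers of $F$ and is nonempty. It is finite because each $F(x,\cdot)$ has only one minimizer.

(a) The set $\mathcal X\times\mathcal N$ is compact. By uniform convergence and continuity of $F$, the inequalities (EC.2) pass to the limit along any convergent subsequence. Hence every sequence $(x_M,n_M)\in\mathcal S_M$ has cluster points, and all of them lie in $\mathcal S$. If the supremum in (a) did not tend to $0$, we could choose such points, along a subsequence, at a distance from $\mathcal S$ bounded away from $0$. This is a contradiction.

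(b) Fix $(x^*,n^*)\in\mathcal S$, and let $n_M$ minimize $Q_M(x^*,\cdot)$ on $\mathcal N$. Every cluster point of $\{n_M\}$ minimizes $F(x^*,\cdot)$, so $n_M\to n^*$. For each of the finitely many $z\ne x^*$,

$$
P_M(z,n_M)-P_M(x^*,n_M)\to F(z,n^*)-F(x^*,n^*)>0.
$$

So $(x^*,n_M)$ satisfies (EC.2) for large $M$, and $\operatorname{dist}((x^*,n^*),\mathcal S_M)\to0$. Since $\mathcal S$ is finite, this convergence is uniform over $\mathcal S$. Together with (a), it gives convergence in Hausdorff distance. ∎
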